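\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pt}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\dd}{\mathrm{d}}

\title{Coin Sampling Revisited:\\ A Convergence Proof without Betting Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coin sampling, introduced by Sharrock and Nemeth, minimises a functional of probability measures without a learning rate. Its convergence theorem rests on a lower bound for the wealth of a vector-valued gambler, usually proved by induction with a potential built from Gamma functions. In this paper, we give a short, self-contained proof of the theorem. We join the partial sums of the gradients by straight lines, after which the wealth bound follows from the concavity of the logarithm. The constant $96$ in the original rate improves to $4e^2<30$. Like the original proof, ours uses Jensen's inequality to pass from the average objective value to the mixture of the iterates. We show by example that this step needs a hypothesis, satisfied by the Kullback--Leibler divergence, which the original statement leaves implicit.
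\end{abstract}

\section{Introduction}

Many problems in Bayesian inference require samples from a distribution $\pi$ on $\R^d$ whose density is known only up to a constant. One way to obtain them is to choose a functional $\F$ whose unique minimiser is $\pi$, such as the Kullback--Leibler (KL) divergence from $\pi$, and to minimise it by a gradient method on the space of measures \citep{Jordan1998,Liu2016,Wibisono2018}. Such methods usually need a well chosen learning rate. \citet{Sharrock2023} removed this need by letting each particle follow the Krichevsky--Trofimov (KT) betting strategy \citep{Krichevsky1981,Orabona2016}. Their main theoretical result, Proposition 3.3, gives a rate of order $\sqrt{\ln T/T}$ under geodesic convexity, a gradient bound, and a condition on the transport maps.

Most of the work in that proof is imported from \citet{Orabona2016}. There, a ratio of Gamma functions is shown, using polygamma functions, to be an `excellent' betting potential. A reduction from vector to scalar outcomes and an induction then show that the wealth dominates this potential. Finally, the potential is bounded below by the exponential of a quadratic, whose Fenchel conjugate is estimated with the Lambert function. Later accounts of KT betting use the same potential \citep{Ryu2022,Orabona2026}. Recently, \citet{GrandClement2026} recovered the KT update in another way, as follow-the-regularised-leader on a lifted cone. Meanwhile, the guarantees for tuning-free sampling in \citet{Sharrock2025} concern different algorithms.

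It is natural to ask how much of this machinery the convergence theorem needs. We show that elementary calculus is enough. Rather than following the wealth round by round, we compare its logarithm with a single integral along the interpolated path of the gradient sums, and bound the integrand below by an exact derivative. This treats all dimensions at once, and needs no induction, special function, or regulariser.

To our knowledge this argument is new, although its ingredients are familiar. Up to constants, the statements of our two lemmas are due to \citet{Orabona2016}. Continuous-time interpolation was used to analyse mirror descent by \citet{Kwon2017}, and the passage from wealth to regret follows \citet{McMahan2014}. The final step, in which the wealth is shared equally between two error terms, is a condensed form of the argument of \citet{Sharrock2023}.

\section{Preliminaries}

\subsection{Coin Betting in Euclidean Space}

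We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $[T]=\{1,\dots,T\}$, where $T\geq1$. Let $c_1,\dots,c_T\in\R^d$ be outcomes, with partial sums $S_t=c_1+\dots+c_t$ and $S_0=0$. Given $x_0\in\R^d$ and an initial wealth $w_0>0$, the KT strategy defines positions and wealths by
\begin{equation}
x_t=x_0+\frac{S_{t-1}}{t}\,w_{t-1},\qquad w_t=w_{t-1}+\langle c_t,x_t-x_0\rangle . \label{eq:kt}
\end{equation}
Thus round $t$ multiplies the wealth by $1+\langle c_t,S_{t-1}\rangle/t$.

\subsection{Two Elementary Inequalities}

The first inequality says that a long sum of outcomes forces a large wealth.

\begin{lemma}\label{lem:wealth}
Suppose that $\|c_t\|\leq1$ for all $t\in[T]$. Then
\begin{equation}
\frac{w_T}{w_0}=\frac{1}{T!}\prod_{t=1}^T\big(t+\langle c_t,S_{t-1}\rangle\big)\;\geq\;\frac{1}{e\sqrt T}\exp\bigg(\frac{\|S_T\|^2}{2T}\bigg). \label{eq:wealth}
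\end{equation}
\end{lemma}
\begin{proof}
See App.~\ref{app:lemmas}.
\end{proof}

The two sides of \eqref{eq:wealth} cannot be compared one round at a time. Indeed, a loss in round $t$ can divide the left side by $t$, while changing the right side by a bounded factor. The Gamma function potential is one way around this difficulty, and interpolation is another. The second inequality replaces the calculation of a Fenchel conjugate.

\begin{lemma}\label{lem:scalar}
For all $b,z\geq0$, we have $bz\leq e^{z^2/2}+b\sqrt{\ln(1+b^2)}$.
\end{lemma}
\begin{proof}
See App.~\ref{app:lemmas}.
\end{proof}

\section{Convergence of Coin Sampling}

\subsection{Optimisation in Wasserstein Space}

Let $\Pt$ be the space of probability measures with finite second moment, equipped with the Wasserstein distance $W_2$. Let $\F:\Pt\to(-\infty,\infty]$ have unique minimiser $\pi$. We write $t_\mu^\nu$ for the optimal transport map from $\mu$ to $\nu$, and $\nabla_{W_2}\F(\mu)$ for the Wasserstein gradient. All we use about this gradient is that it lies in the Fr\'echet subdifferential of $\F$ at $\mu$ (see App.~\ref{app:background}).

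\subsection{Coin Wasserstein Gradient Descent}

The algorithm of \citet[Alg.~1]{Sharrock2023} draws $x_0\sim\mu_0\in\Pt$, and runs \eqref{eq:kt} with
\begin{equation}
c_t=-\frac1L\,\xi_t(x_t),\qquad \xi_t=\nabla_{W_2}\F(\mu_t),\qquad \mu_t=(\varphi_t)_\#\mu_0. \label{eq:alg}
\end{equation}
Here $L>0$ is a constant and $\varphi_t$ is the map $x_0\mapsto x_t$, so that $\mu_t$ is the law of $x_t$.

We keep the standing conventions of that paper. The gradients $\xi_t$ exist, and the optimal coupling between $\pi$ and each $\mu_t$ is unique and induced by a map in either direction. The latter is automatic for absolutely continuous measures \citep{Brenier1991}.

\subsection{Theoretical Results}

Our assumptions, and their numbering, are those of \citet{Sharrock2023}. The third of them, which defines a constant $K>0$, is stated in App.~\ref{app:main}.

\begin{assumption}\label{ass:convex}
$\F$ is proper, lower semi-continuous, and geodesically convex.
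\end{assumption}

\begin{assumption}\label{ass:bounded}
For every $t\in[T]$, we have $\|\xi_t(x_t)\|\leq L$ almost surely.
\end{assumption}

\begin{proposition}\label{prop:main}
Under Assumptions \ref{ass:convex}, \ref{ass:bounded} and \ref{ass:maps},
\begin{equation}
\begin{split}
\frac1T\sum_{t=1}^T\F(\mu_t)-\F(\pi)\leq\frac LT\Bigg[w_0
&+\int_{\R^d}\|x\|\sqrt{T\ln\bigg(1+\frac{4e^2K^2T^2\|x\|^2}{w_0^2}\bigg)}\,\pi(\dd x)\\
&+\int_{\R^d}\|x\|\sqrt{T\ln\bigg(1+\frac{4e^2T^2\|x\|^2}{w_0^2}\bigg)}\,\mu_0(\dd x)\Bigg].
\end{split}\label{eq:main}
\end{equation}
In particular, with $\bar\mu_T=\frac1T\sum_{t=1}^T\mu_t$, the same bound holds for $\F(\bar\mu_T)-\F(\pi)$ whenever $\F$ satisfies Jensen's inequality
\begin{equation}
\F(\bar\mu_T)\leq\frac1T\sum_{t=1}^T\F(\mu_t). \label{eq:jensen}
\end{equation}
\end{proposition}
\begin{proof}
See App.~\ref{app:main}.
\end{proof}

The original result is the bound on $\F(\bar\mu_T)-\F(\pi)$, with $96$ in place of $4e^2<30$. Inequality \eqref{eq:jensen} is the first line of its proof, but is not listed among its hypotheses. It holds for every functional which is convex along mixtures, including the KL and chi-squared divergences, the maximum mean discrepancy, and the kernel Stein discrepancy. It does not follow from geodesic convexity, and App.~\ref{app:example} shows that without it the bound for $\bar\mu_T$ can be false. No proof can therefore simply omit it.

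The bound \eqref{eq:main} itself needs only the three listed assumptions. So does its analogue for the running geodesic average \citep[cf.][]{Zhang2016}. To see this, let $\nu_1=\mu_1$, and let $\nu_t$ lie a fraction $1/t$ of the way from $\nu_{t-1}$ to $\mu_t$ on a geodesic given by Assumption \ref{ass:convex}. Then $t\F(\nu_t)\leq(t-1)\F(\nu_{t-1})+\F(\mu_t)$, and so \eqref{eq:main} also bounds $\F(\nu_T)-\F(\pi)$.

\section{Discussion}

We have derived the convergence rate of coin sampling from the subgradient inequality and two calculus lemmas. Since the proof of Lemma \ref{lem:wealth} uses only the inner product, it applies unchanged in any real Hilbert space.

Two questions remain. First, we have kept Assumption \ref{ass:maps}, and so do not address the problem, posed by \citet{Sharrock2023}, of replacing it by a condition that is easier to check. Second, it would be useful to know whether interpolation also simplifies the analysis of the adaptive betting rules used in practice.

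\appendix

\section{Background}\label{app:background}

The only fact we need about the Wasserstein space is the usual subgradient inequality \citep[Sec.~10.1.1]{Ambrosio2008}. A field $\xi\in L^2(\mu)$ lies in the Fr\'echet subdifferential of $\F$ at $\mu$ if $\F(\mu)<\infty$ and
\[
\F(\nu)-\F(\mu)\geq\int\langle\xi(x),t_\mu^\nu(x)-x\rangle\,\mu(\dd x)+o(W_2(\mu,\nu))\qquad\text{as }\nu\to\mu.
\]
Take $\mu=\mu_t$ and $\xi=\xi_t$, and let $\nu=((1-\eta)\mathrm{id}+\eta\,t_{\mu_t}^\pi)_\#\mu_t$ lie on the geodesic from $\mu_t$ to $\pi$. By geodesic convexity, the left side is at most $\eta(\F(\pi)-\F(\mu_t))$. Dividing by $\eta$ and letting $\eta\downarrow0$ gives
\begin{equation}
\begin{split}
\F(\mu_t)-\F(\pi)&\leq\int\langle\xi_t(x),x-t_{\mu_t}^\pi(x)\rangle\,\mu_t(\dd x)\\
&=\int\langle\xi_t(x),x\rangle\,\mu_t(\dd x)-\int\langle\xi_t(t_\pi^{\mu_t}(y)),y\rangle\,\pi(\dd y).
\end{split}\label{eq:subgradient}
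\end{equation}
The equality holds because $t_{\mu_t}^\pi$ and $t_\pi^{\mu_t}$ describe the same optimal coupling.

\section{Theoretical Results}

\subsection{Lemmas \ref{lem:wealth} and \ref{lem:scalar}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:wealth}]
Both sides of \eqref{eq:wealth} are continuous in the outcomes, so we may assume that $\|c_t\|<1$ for all $t$. Interpolate the partial sums by setting
\[
S_\tau=S_{t-1}+(\tau-t+1)c_t\quad\text{for }\tau\in[t-1,t],\qquad r(\tau)=\|S_\tau\|,\qquad R=\|S_T\|.
\]
The function $r$ is continuous and piecewise $C^1$, with $r(0)=0$ and $|r'|<1$. Hence the two functions $\tau\pm r(\tau)$ increase strictly from $0$ to $T\pm R$.

We look at the quantity $\tau+rr'$ in two ways. On $(t-1,t)$ it equals $\tau+\langle c_t,S_\tau\rangle$, and so
\begin{equation}
\int_{t-1}^t(\tau+rr')\,\dd\tau=t+\langle c_t,S_{t-1}\rangle-\frac{1-\|c_t\|^2}{2}\leq t+\langle c_t,S_{t-1}\rangle. \label{eq:mean}
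\end{equation}
It is also a convex combination of two positive numbers,
\begin{equation}
\tau+rr'=\frac{1+r'}{2}\,(\tau+r)+\frac{1-r'}{2}\,(\tau-r). \label{eq:combination}
\end{equation}
Applying the concavity of the logarithm first to \eqref{eq:mean} and then to \eqref{eq:combination}, we obtain
\begin{align}
\sum_{t=1}^T\ln\big(t+\langle c_t,S_{t-1}\rangle\big)
&\geq\int_0^T\ln(\tau+rr')\,\dd\tau \nonumber\\
&\geq\frac12\int_0^T\big[(1+r')\ln(\tau+r)+(1-r')\ln(\tau-r)\big]\,\dd\tau \nonumber\\
&=\frac12\int_0^{T+R}\ln s\,\dd s+\frac12\int_0^{T-R}\ln s\,\dd s \label{eq:substitute}\\
&=\int_0^T\ln s\,\dd s+\frac12\int_0^R\ln\frac{T+s}{T-s}\,\dd s \nonumber\\
&\geq T\ln T-T+\frac{R^2}{2T}. \label{eq:pinsker}
\end{align}
In \eqref{eq:substitute} we substituted $s=\tau\pm r(\tau)$, and in \eqref{eq:pinsker} we used $\frac12\ln\frac{1+u}{1-u}\geq u$ for $u\in[0,1)$. Finally, the trapezoidal rule underestimates the integral of a concave function, so
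\[
\ln T!\leq\int_1^T\ln s\,\dd s+\frac12\ln T=T\ln T-T+\ln(e\sqrt T).
\]
Subtracting this from \eqref{eq:pinsker} and exponentiating gives \eqref{eq:wealth}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Let $m=\sqrt{\ln(1+b^2)}$. The claim is that $b(z-m)\leq e^{z^2/2}$, which is clear if $z\leq m$. Otherwise $z^2\geq m^2+(z-m)^2$, and so $e^{z^2}\geq(1+b^2)\,e^{(z-m)^2}\geq b^2(z-m)^2$.
\end{proof}

\subsection{Proposition \ref{prop:main}}\label{app:main}

The remaining assumption of \citet{Sharrock2023} compares the gradients seen along the optimal maps with those seen by the algorithm. Define
\[
v(y)=-\sum_{t=1}^T\xi_t\big(t_\pi^{\mu_t}(y)\big),\qquad
\tilde v(y)=-\sum_{t=1}^T\xi_t\big(\varphi_t(t_\pi^{\mu_0}(y))\big).
\]

\begin{assumption}\label{ass:maps}
For some $K>0$, we have $\|v(y)\|^2-\|\tilde v(y)\|^2\leq2L^2T\ln K$ for $\pi$-almost every $y$.
\end{assumption}

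\begin{proof}[Proof of Proposition \ref{prop:main}]
Draw $y\sim\pi$ and run the algorithm from $x_0=t_\pi^{\mu_0}(y)\sim\mu_0$. Then $x_t\sim\mu_t$ and $S_T=\tilde v(y)/L$. Put $V=v(y)/L$. By Assumption \ref{ass:bounded}, the variables $c_t$, $w_t$, $x_t-x_0$ and $V$ are bounded, so the expectations below are finite.

By \eqref{eq:alg}, the first integral in the last line of \eqref{eq:subgradient} equals $-L\,\mathbb E\langle c_t,x_t\rangle$. By \eqref{eq:kt}, we have $\sum_{t=1}^T\langle c_t,x_t\rangle=w_T-w_0+\langle S_T,x_0\rangle$. Summing \eqref{eq:subgradient} over $t$ therefore gives
\begin{equation}
\frac1L\sum_{t=1}^T\big(\F(\mu_t)-\F(\pi)\big)\leq w_0+\mathbb E\big[\langle V,y\rangle-\langle S_T,x_0\rangle-w_T\big]. \label{eq:regret}
\end{equation}
We let half of the wealth pay for each inner product. By Lemma \ref{lem:wealth} and Assumption \ref{ass:maps},
\begin{equation}
w_T\geq\frac{w_0}{e\sqrt T}\exp\bigg(\frac{\|S_T\|^2}{2T}\bigg)\geq\frac{w_0}{eK\sqrt T}\exp\bigg(\frac{\|V\|^2}{2T}\bigg). \label{eq:two}
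\end{equation}
For $s,\rho\geq0$ and $\kappa>0$, apply Lemma \ref{lem:scalar} with $z=s/\sqrt T$ and $b=2e\kappa T\rho/w_0$, and multiply by $w_0/(2e\kappa\sqrt T)$. This yields
\[
s\rho\leq\frac{w_0}{2e\kappa\sqrt T}\exp\bigg(\frac{s^2}{2T}\bigg)+\psi_\kappa(\rho),\qquad
\psi_\kappa(\rho):=\rho\sqrt{T\ln\bigg(1+\frac{4e^2\kappa^2T^2\rho^2}{w_0^2}\bigg)}.
\]
Taking $\kappa=K$ and then $\kappa=1$, and using \eqref{eq:two}, we find that
\[
\|V\|\,\|y\|\leq\tfrac12w_T+\psi_K(\|y\|),\qquad
\|S_T\|\,\|x_0\|\leq\tfrac12w_T+\psi_1(\|x_0\|).
\]
By the Cauchy--Schwarz inequality, the right side of \eqref{eq:regret} is thus at most $w_0+\mathbb E\psi_K(\|y\|)+\mathbb E\psi_1(\|x_0\|)$. Since $y\sim\pi$ and $x_0\sim\mu_0$, multiplying by $L/T$ gives \eqref{eq:main}. The bound for $\bar\mu_T$ then follows from \eqref{eq:jensen}.
\end{proof}

\subsection{A Gaussian Counterexample}\label{app:example}

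This section is not used in the proof above. It shows that Assumptions \ref{ass:convex}, \ref{ass:bounded} and \ref{ass:maps} alone do not imply the bound for $\bar\mu_T$, whatever constant replaces $4e^2$. Let $d=1$ and $\pi=\mathcal N(0,1)$. For $M>0$, define
\[
\F(\mu)=\mathrm{KL}(\mu|\pi)+M\big(\mathrm{Var}(\mu)-1\big)_+^2,
\]
which is uniquely minimised at $\pi$, with $\F(\pi)=0$.

The first term is lower semi-continuous and geodesically convex \citep[Sec.~9.4]{Ambrosio2008}. The variance is $W_2$-continuous, and it is convex along geodesics because $\eta\mapsto\mathrm{Var}((1-\eta)X+\eta Y)$ is a convex quadratic. As $u\mapsto(u-1)_+^2$ is convex and non-decreasing, Assumption \ref{ass:convex} holds. Moreover, the standard deviation is $1$-Lipschitz for $W_2$. Near $\mu=\mathcal N(m,1)$, the second term of $\F(\nu)$ is therefore $O(W_2^2(\mu,\nu))$, and does not affect the gradient. Hence $\nabla_{W_2}\F(\mu)=\nabla\ln(\mu/\pi)\equiv m$.

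Now take $\mu_0=\mathcal N(1,1)$, $w_0=L=1$ and $T=2$. Then \eqref{eq:kt} gives $x_1=x_0$ and $x_2=x_0-\frac12$, so that $\mu_1=\mathcal N(1,1)$ and $\mu_2=\mathcal N(\frac12,1)$. The gradients are the constants $1$ and $\frac12$. Thus Assumption \ref{ass:bounded} holds, and $v=\tilde v$, so Assumption \ref{ass:maps} holds with $K=1$. The right side of \eqref{eq:main} is then finite and independent of $M$. On the other hand, $\mathrm{Var}(\bar\mu_2)=1+\frac1{16}$, and so
\[
\F(\bar\mu_2)-\F(\pi)\geq\frac{M}{256},
\]
which exceeds that bound for large $M$.

\end{document}
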